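\documentclass[preprint,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newtheorem{theo}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}{Lemma}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}
\title{Delay estimation between bid and ask quotes under one-sided noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In the one-sided noise model for limit order books, ask quotes lie above and bid quotes below a latent semi-martingale price. We ask how small a delay between the two sides can be measured from $n$ quotes on each side. The answer is $1/(n\sqrt{\log n})$, a vanishing fraction of the sampling interval, although the noise does not shrink. For comparison, the optimal rate for a lead-lag under Gaussian noise is $n^{-3/4}$.

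Our estimator compares ask quotes with time-shifted bid quotes and uses only the pairs that nearly touch. We prove a feasible stable central limit theorem which allows for stochastic volatility, leverage, jumps of infinite variation and unknown noise distributions. For exponential noise we determine the asymptotic minimax risk with its exact constant. Known price jumps do not lower this bound, and two series from the same side of the book cannot attain the rate.
\end{abstract}
\begin{keyword}
Boundary model \sep crossed quotes \sep efficiency \sep lead-lag \sep limit order book
\end{keyword}
\end{frontmatter}

\section{Introduction}
Order prices do not scatter symmetrically around the efficient log-price $(X_t)$ of an asset: sellers quote above it and buyers below it. \citet{BJR} therefore model ask quotes as
\[Y_i=X_{i/n}+\epsilon_i,\qquad \epsilon_i\ge 0,\]
and bid quotes as the mirror image. Under this limit order microstructure noise (LOMN), they estimate integrated volatility at rate $n^{-1/3}$, instead of the rate $n^{-1/4}$ available under centered noise. Spot volatility is treated by \citet{B24}, jump tests by \citet{BHR}, and the boundary behavior of the noise by \citet{BGJ}.

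One theme of \citet{BHR} is speed. They run jump tests separately on the ask, bid and mid quotes of a stock and compare the moments at which the same jump is flagged. The comparison presumes that all series display the efficient price without a relative delay. This can fail if one side is updated more slowly, or if bids and asks come from different venues or feeds. \emph{How small a delay between the two sides of the book can be seen in the quotes?} Jumps are the obvious clock, but a jump only reveals the sampling interval in which it fell. We show that the diffusive part of the price is a finer one.

Lead-lag estimation has its own literature. \citet{HRY} treat two It\^o processes without noise and obtain nearly the rate of the sampling mesh. \citet{SHK} work with event times instead of prices. Closest to us is \citet{Koike}, who considers two imperfectly correlated Brownian motions and finds the optimal rates $n^{-3/2}$ without noise and $n^{-3/4}$ under Gaussian noise of fixed variance. In his Remark 2.4 he conjectures that errors like those of \citet{BJR} would change the rate in his model, and he leaves this open. Our model differs from his in that both series follow the same price and enclose it from opposite sides. To our knowledge, no rate for a delay under one-sided noise has been established before.

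We have three findings. First, the delay can be estimated at rate $1/(n\sqrt{\log n})$, with confidence intervals that require no knowledge of the noise. Second, the rate is optimal, and the best asymptotic variance is
\[\frac{6}{\kappa\,\eta_A\eta_B\int_0^1\sigma_t^2\,dt},\qquad \kappa\approx 1.55,\]
where $\eta_A,\eta_B$ are the noise densities at the boundary, $\sigma$ is the volatility and $\kappa$ is an explicit integral. Third, the rate depends on having both sides of the book. Two series of ask quotes do not achieve it.

The following heuristic explains the rate. Shift the bids by $m$ sampling intervals and count how often a bid exceeds the ask opposite to it. For a continuous price and a delay $\theta$, the count is approximately Poisson with mean $c|m-n\theta|$, where $c=\frac14\eta_A\eta_B\int_0^1\sigma_t^2dt$. The counts thus form a V with its vertex at $n\theta$. A count at distance $k$ from the vertex carries Fisher information $c/k$ about its position. The counts are nearly independent up to $k\approx n^{1/3}$, so the total information is of order $\log n$. The same mechanism produces the rate $\sqrt{n\log n}$ for the location of a density that vanishes linearly at an endpoint \citep{Woodroofe}. The main difficulty is to prove that the latent path hides no further information.

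Section \ref{sec:2} contains the model, the estimator and the results, and Section \ref{sec:3} discusses their scope. The proofs are in Section \ref{sec:4}.

\section{Theory}\label{sec:2}
\subsection{Model with delayed bid quotes}
On a filtered probability space with $\sigma$-field $\F^X$ and filtration $(\F^X_t)$, the efficient log-price is
\[X_t=X_{-1}+\int_{-1}^ta_s\,ds+\int_{-1}^t\sigma_s\,dW_s+J_t,\qquad J_t=\int_{-1}^t\int_\R\delta(s,z)(\mu-\nu)(ds,dz),\]
for $t\in[-1,2]$. Here $W$ is a Brownian motion and $\mu$ is a Poisson random measure with compensator $\nu(ds,dz)=ds\,\lambda(dz)$. We observe
\begin{equation}\label{model}
A_i=X_{i/n}+\epsilon^A_i,\qquad B_i=X_{i/n-\theta}-\epsilon^B_i,\qquad i=1,\dots,n.
\end{equation}
The delay $\theta=\theta_n$ is deterministic. It satisfies $|\theta|\le\bar\theta_n$ for a known bound with $\bar\theta_n\ge1/n$ and $\bar\theta_n\log n\to0$. We impose the conditions of \citet{BHR} on the price, in their localized form.

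\begin{assump}\label{A1}
The volatility is c\`adl\`ag. For constants $K$, $\alpha>0$ and $r\in[1,2)$, and a deterministic function $\gamma$ with $\int\gamma^r\,d\lambda<\infty$,
\[|a_t|\le K,\quad K^{-1}\le\sigma_t\le K,\quad \E[(\sigma_{t+s}-\sigma_t)^2]\le Ks^{2\alpha},\quad|\delta(t,z)|\le\gamma(z)\le K.\]
\end{assump}
The case $r=1$ includes jumps of finite variation. The volatility may depend on $W$.

\begin{assump}\label{A2}
The sequences $(\epsilon_i^A)$ and $(\epsilon_i^B)$ are each i.i.d., and independent of each other and of $\F^X$. Their densities $f_A,f_B$ live on $[0,\infty)$, have bounded variation, and satisfy $f_A(0+)=\eta_A>0$ and $f_B(0+)=\eta_B>0$.
\end{assump}
No moments of the noise are needed.

\subsection{Statistical methods}
Let $\bar m=\lceil n\bar\theta_n\rceil$, and choose the block size
\begin{equation}\label{M}
M=\lfloor n^\beta\rfloor,\qquad 0<\beta\le\frac{\rho}{1+\rho},\qquad \rho=\alpha\wedge\Big(\frac1r-\frac12\Big).
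\end{equation}
Always $\beta\le1/3$. If $\alpha\ge1/2$ and $r=1$, we can take $\beta=1/3$. The blocks are
\[I_b=\{i\in\mathbb Z:(b-1)M<i-\bar m-1\le bM\},\qquad b=1,\dots,N=\lfloor(n-2\bar m-2)/M\rfloor.\]
We write $s_b=(\bar m+1+(b-2)M)/n$ for the time one block length before $I_b$ starts.

The first step searches over shifts, as in \citet{HRY}, but with crossed quotes as the contrast. Let $\tilde m$ be the smallest minimizer over the integers $|m|\le\bar m$ of
\[\mathcal C_n(m)=\#\{i\in I_1\cup\dots\cup I_N:\ B_{i+m}>A_i\}.\]

The second step compares the two arms of the V. Fix a Lipschitz function $\chi\ge0$ with compact support, $\chi\not\equiv0$, and set
\begin{equation}\label{S}
S_n(m)=\sum_{b=1}^N\ \sum_{i,j\in I_b,\ i\ne j}\frac1{j-i}\,\chi\bigg(\frac{A_i-B_{j+m}}{\hat\sigma_b\sqrt{|j-i|/n}}\bigg).
\end{equation}
Let $V_n(m)$ be the sum of the squares of the terms indexed by $(b,i,j)$. The statistic $S_n(m)$ is approximately proportional to $m-n\theta$, so we estimate the delay by the zero of a secant:
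\begin{equation}\label{est}
\hat\theta_n=\frac1n\Big(\tilde m-\frac{S_n(\tilde m)}{D_n}\Big),\qquad D_n=S_n(\tilde m+1)-S_n(\tilde m).
\end{equation}
If $D_n=0$, we set $\hat\theta_n=\tilde m/n$. The scales $\hat\sigma_b$ need only satisfy the following condition.

\begin{assump}\label{A3}
Each $\hat\sigma_b$ takes values in $[K^{-1},K]$ and is a function of the ask quotes up to time $s_b$. For some $\F^X$-measurable process $(\bar\sigma_t)$ with values in the same interval, $\sum_b\int_{s_{b+1}}^{s_{b+2}}|\hat\sigma_b-\bar\sigma_t|\,dt\to0$ in probability.
\end{assump}
A constant is allowed. The choice $\bar\sigma=\sigma$ is efficient and can be obtained from the data. If $r<(2+2\alpha)/(1+2\alpha)$, the truncated spot volatility estimator of \citet{B24} is consistent at every fixed time; see also Section 2.3 of \citet{BHR}. It uses past ask quotes only and is constant on intervals much longer than $n^{-2/3}$. Evaluated at $s_b$ and clipped to $[K^{-1},K]$, it therefore satisfies Assumption \ref{A3} with $\bar\sigma=\sigma$, by dominated convergence.

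\subsection{Asymptotic results on the estimation of the delay}
\begin{prop}\label{pilot}
Under Assumptions \ref{A1} and \ref{A2}, $\tilde m-n\theta=O_\P(1)$.
\end{prop}
The crossing counts alone thus locate the delay up to a bounded number of sampling intervals. To describe the second step, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\psi(x)=x\Phi(x)+\phi(x)$. Define the positive random variables
\[\mathsf D=\eta_A\eta_B\int_0^1\sigma_t^2\int_\R\chi\Big(\frac{\sigma_tx}{\bar\sigma_t}\Big)\phi(x)\,dx\,dt,\qquad
\mathsf V=2\eta_A\eta_B\int_0^1\sigma_t^2\int_\R\chi^2\Big(\frac{\sigma_tx}{\bar\sigma_t}\Big)\psi(x)\,dx\,dt.\]

\begin{theo}\label{T1}
Under Assumptions \ref{A1}--\ref{A3}, for every sequence of delays with $|\theta|\le\bar\theta_n$,
\[n\sqrt{\log n}\,(\hat\theta_n-\theta)\stackrel{st}{\longrightarrow}MN\Big(0,\frac{\mathsf V}{\beta\,\mathsf D^2}\Big),\qquad
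\frac{nD_n}{\sqrt{V_n(\tilde m)}}\,(\hat\theta_n-\theta)\stackrel{d}{\longrightarrow}\mathcal N(0,1).\]
The first convergence is $\F^X$-stable, and $MN$ denotes a mixed normal law.
\end{theo}
The second statement yields confidence intervals and a test of $\theta=0$. The test is consistent whenever $n\sqrt{\log n}\,|\theta|\to\infty$. This includes delays with $n\theta\to0$. For these, with probability tending to one, no bid ever exceeds the simultaneous ask, because the expected number of such crossings is $O(n|\theta|)$.

\begin{cor}\label{C1}
If $\beta=1/3$ and $\bar\sigma=\sigma$, the asymptotic variance in Theorem \ref{T1} is
\[\frac{6}{\kappa(\chi)\,\eta_A\eta_B\int_0^1\sigma_t^2\,dt},\qquad\text{where}\quad
\kappa(\chi)=\frac{(\int\chi\phi)^2}{\int\chi^2\psi}\le\kappa:=\int_\R\frac{\phi^2(x)}{\psi(x)}\,dx.\]
For $\chi_R(x)=\big(1\wedge(R-|x|)_+\big)\phi(x)/\psi(x)$, we have $\kappa(\chi_R)\to\kappa$ as $R\to\infty$.
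\end{cor}
This follows from the Cauchy--Schwarz inequality and monotone convergence. The integral is finite because $\psi(x)\sim\phi(x)/x^2$ as $x\to-\infty$. Numerically, $\kappa\approx1.55$.

\subsection{The efficiency bound}
No estimator improves on the constant $\kappa$, even if everything except $\theta$ is known.

\begin{theo}\label{T2}
Let $X_t=\int_{-1}^t\sigma_s\,dW_s$, with $\sigma$ deterministic, positive and H\"older continuous of order $1/2$. Let the noise be exponential with rates $\eta_A$ and $\eta_B$. With the infimum taken over all estimators, put
\[R_n(x)=\inf_{\hat\theta}\sup_{|\theta|\le\bar\theta_n}\E_\theta\Big[\big(n^2\log n\,(\hat\theta-\theta)^2\big)\wedge x^2\Big],\qquad
\mathcal I=\frac{\kappa\,\eta_A\eta_B}{6}\int_0^1\sigma_t^2\,dt.\]
Then
\[\lim_{x\to\infty}\liminf_{n\to\infty}R_n(x)=\lim_{x\to\infty}\limsup_{n\to\infty}R_n(x)=\mathcal I^{-1}.\]
\end{theo}
The next result shows where the information comes from.

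\begin{prop}\label{P2}
Consider the setting of Theorem \ref{T2}.
\begin{enumerate}
\item[(i)] The lower bound $\mathcal I^{-1}$ remains valid if a known step function with finitely many jumps is added to $X$.
\item[(ii)] If the bids in \eqref{model} are replaced by delayed asks $X_{i/n-\theta}+\epsilon_i^B$, then
\[\liminf_{n\to\infty}\inf_{\hat\theta}\sup_{|\theta|\le\bar\theta_n}\E_\theta\Big[\big(n^2(\log n)^{2/3}(\hat\theta-\theta)^2\big)\wedge1\Big]>0.\]
In particular, the rate $1/(n\sqrt{\log n})$ is then unattainable.
\end{enumerate}
\end{prop}

\section{Conclusion}\label{sec:3}
Taken together, the two sides of an order book under LOMN resolve time more finely than the grid on which they are sampled. Asymptotically, all information on their delay lies in pairs of nearly touching quotes, which is why the efficiency bound is explicit.

The results are asymptotic, and we report no simulations or data analysis. The normal approximation improves only logarithmically in $n$. Dependent noise, rounding and an unknown gap between the two boundaries are not covered. The lower bound is proved for exponential noise. We do not claim that our variance is optimal when $\beta<1/3$, or that the exponent in Proposition \ref{P2}(ii) is sharp.

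Other boundary behavior is a natural next case. Suppose the noise distribution functions behave like $x^\zeta$ at zero. Heuristically, pairs at a time distance of order $t$ then carry information $n^2t^{\zeta-1}$. The standard value $\zeta=1$ is critical, since all scales contribute equally. For $\zeta<1$, which \citet{BGJ} find for most of their stocks, this suggests the rate $n^{-(3-\zeta)/2}$. We have not proved this.

\section{Proofs}\label{sec:4}
We write $\lesssim$ for inequality up to a constant, and $c,C$ for positive constants that may change. None of them depends on $n$ or $\theta$. The $\mathcal N(0,v)$ density is $\phi_v$.

\subsection{Preliminaries and the pilot estimator}
Put $u=n\theta$ and $m_0=\lfloor u\rfloor$, and extend the noise sequences to all integer indices. By Assumption \ref{A2}, the density $g=f_A*f_B$ is Lipschitz on $\R$, with
\begin{equation}\label{g}
g(x)\lesssim x_+,\qquad g(x)=\eta_A\eta_B\,x\,(1+o(1))\quad\text{as }x\downarrow0.
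\end{equation}
Assumption \ref{A1} and Lemma 2.1.5 of \citet{JP} give
\begin{equation}\label{mom}
\E\big[|J_{t+s}-J_t|\,\big|\,\F^X_t\big]\lesssim s^{1/r},\qquad\E[(X_{t+s}-X_t)^2]\lesssim s.
\end{equation}

\begin{proof}[Proof of Proposition \ref{pilot}]
Let $t=(m-u)/n$. Given $\F^X$, the events $\{B_{i+m}>A_i\}$ are independent, with probabilities $G(X_{i/n+t}-X_{i/n})$, where $G$ is the distribution function of $g$. Since $G(x)\lesssim x^2$, we get $\E[\mathcal C_n(m)]\lesssim|m-u|$. In particular, $\mathcal C_n(m_0)=O_\P(1)$.

Now let $k=|m-u|\ge1$, and note that $|t|\le3\bar\theta_n$. Consider an increment of $X$ over an interval of length $|t|$, divided by $\sqrt{|t|}$, and condition on the past. Its Brownian part has mean zero, variance at least $K^{-2}$ and bounded fourth moment. The rest tends to zero in $L^1$, by \eqref{mom}. By the Paley--Zygmund inequality, there are $c,p>0$ such that, for large $n$, the normalized increment exceeds $c$ with conditional probability at least $p$. The same holds for its negative.

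Split the indices $i$ into residue classes modulo $\lceil k\rceil$. Each class contains at least $n/(4k)$ indices, and its time intervals do not overlap. By the Azuma--Hoeffding inequality, a fraction at least $p/2$ of the class satisfies $X_{i/n+t}-X_{i/n}>c\sqrt{|t|}$, except with probability $e^{-cn/k}$. As $n/(k\log n)\to\infty$ uniformly, this holds for all classes and all $m$ with probability tending to one.

On that event, \eqref{g} gives $\E[\mathcal C_n(m)|\F^X]\ge ck$. The Chernoff bound then gives $\P(\mathcal C_n(m)\le ck/2\,|\,\F^X)\le e^{-ck/8}$. Summing over $m$, all shifts with $|m-u|>Q$ satisfy $\mathcal C_n(m)>cQ/2$, except with probability $Ce^{-cQ/8}+o(1)$. Comparison with $\mathcal C_n(m_0)$ proves the claim.
\end{proof}

\subsection{Asymptotic distribution of the estimator}
\begin{lem}\label{L1}
There are random variables $\Lambda_n$ and $Z_n$ such that, for each fixed integer $q$ and $m=m_0+q$,
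\[S_n(m)=(m-u)\Lambda_n+Z_n+O_\P(1).\]
Moreover, $\Lambda_n/\log M\to\mathsf D$ and $V_n(m)/\log M\to\mathsf V$ in probability, and $Z_n/\sqrt{\log M}\to MN(0,\mathsf V)$ stably.
\end{lem}
\begin{proof}
Constants may depend on $q$, and we assume $M>|q|$. Put $d=m-u$. Let $S_b^q$ and $V_b^q$ be the contributions of block $b$ to $S_n(m)$ and $V_n(m)$. We use the filtrations
\[\mathcal H_b=\F^X\vee\sigma(\epsilon_i^A,\epsilon^B_{i+m_0}:i\le ns_b),\qquad\mathcal G_b=\F^X_{s_b}\vee\sigma(\epsilon_i^A:i\le ns_b).\]
The scale $\hat\sigma_b$ is $\mathcal G_b$-measurable. The noise in the quotes of $S_b^q$ is independent of $\mathcal H_b$, and $S_b^q,V_b^q$ are $\mathcal H_{b+3}$-measurable. If $(\mathcal A_b)$ is a filtration and each $U_b$ is $\mathcal A_{b+3}$-measurable, splitting the sum modulo 3 shows that
\begin{equation}\label{mod3}
\E\Big[\Big(\sum_b\big(U_b-\E[U_b|\mathcal A_b]\big)\Big)^2\Big]\le3\sum_b\E[U_b^2].
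\end{equation}

\emph{Step 1: Interaction between pairs.}
Call $p=(i,j)$ a pair of block $b$ if $i\in I_b$ and $j$ is within distance $|q|$ of $I_b$. Let $\xi_p^q$ be the term of $S_b^q$ that compares $A_i$ with $B_{j+m_0}$, or zero if there is none. Put $k_p=|j-i|\vee1$ and $t_p=k_p/n$. Then $|\xi_p^q|+|\xi_p^0|\lesssim\1_p/k_p$, where $\1_p$ is the indicator of $|A_i-B_{j+m_0}|\le C\sqrt{t_p}$. By \eqref{g} and \eqref{mom},
\[P_p:=\E[\1_p|\F^X]\lesssim\sqrt{t_p}\,\big(\sqrt{t_p}+|X_{i/n}-X_{(j+m_0-u)/n}|\big),\qquad\E[P_p^2]\lesssim t_p^2.\]
For $p\ne p'$, the expectation $\E[\1_p\1_{p'}|\F^X]$ equals $P_pP_{p'}$ if the pairs share no quote. Otherwise it is $\lesssim P_p\sqrt{t_{p'}}$, because the third noise variable has a bounded density. With inner sums over the pairs of block $b$, it follows that
\begin{equation}\label{off}
\sum_b\E\bigg[\sum_{p\ne p'}\frac{\1_p\1_{p'}}{k_pk_{p'}}+\Big(\sum_p\frac{P_p}{k_p}\Big)^2\bigg]\lesssim\frac nM\bigg(\frac{M^4}{n^2}+\frac{M^2}{n}\sqrt{\frac Mn}\bigg)\lesssim1.
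\end{equation}

\emph{Step 2: Conditional means.}
Let $\bar S_b^q=\E[S_b^q|\mathcal H_b]$ and $\bar V_b^q=\E[V_b^q|\mathcal H_b]$. Both are $\mathcal G_{b+3}$-measurable and bounded by $C\sum_pP_p/k_p$. By \eqref{mod3} and \eqref{off}, replacing them by their conditional expectations given $\mathcal G_b$ changes their sums by $O_\P(1)$. Integrating out the noise gives
\[\bar S_b^q=\frac1n\sum_{i\ne j\in I_b}\operatorname{sgn}(j-i)\,\Gamma_{b,|j-i|}\bigg(\frac{X_{i/n}-X_{(j+d)/n}}{\sqrt{|j-i|/n}}\bigg),\]
where
\[\Gamma_{b,k}(x)=\sqrt{n/k}\int\chi(z/\hat\sigma_b)\,g\big(\sqrt{k/n}\,(z-x)\big)\,dz.\]
These functions are uniformly Lipschitz and bounded by $C(1+|x|)$. Replace the increment of $X$ by $\sigma_{s_b}$ times the increment of $W$. By Assumption \ref{A1} and \eqref{mom}, the argument of $\Gamma$ changes by $O((M/n)^\rho)$ in $L^1$. The total error is $O(M^{1+\rho}n^{-\rho})$, which is bounded by \eqref{M}. After the replacement, the conditional expectation given $\mathcal G_b$ is
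\[\frac1n\sum_{k=1}^{M-1}(M-k)\big[\omega_{b,k}(|1+d/k|)-\omega_{b,k}(|1-d/k|)\big],\qquad\omega_{b,k}(y)=\int\Gamma_{b,k}(\sigma_{s_b}\sqrt y\,x)\phi(x)\,dx.\]
We have $\omega_{b,k}(y)=\int\Gamma_{b,k}\,\phi_{y\sigma_{s_b}^2}$ for $y>0$. Differentiating the Gaussian density shows that the first two derivatives of $\omega_{b,k}$ are uniformly bounded on $[1/2,3/2]$. The square bracket is therefore $2d\,\omega_{b,k}'(1)/k+O(k^{-2})$, and
\begin{equation}\label{mean}
\sum_b\bar S_b^q=d\Lambda_n+O_\P(1),\qquad\Lambda_n=\frac2n\sum_b\sum_{k=1}^{M-1}\frac{M-k}k\,\omega'_{b,k}(1).
\end{equation}
Note that $\Lambda_n$ does not depend on $q$. By \eqref{g}, for each $x$ and uniformly in $b$ and $k$,
\[\Gamma_{b,k}(x)-\eta_A\eta_B\int\chi(z/\hat\sigma_b)(z-x)_+\,dz\to0.\]
The second derivative of the integral in $x$ is $\chi(x/\hat\sigma_b)$. The heat equation and dominated convergence thus give, uniformly,
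\[\omega_{b,k}'(1)=\tfrac12\eta_A\eta_B\,\sigma_{s_b}^2\int\chi(\sigma_{s_b}x/\hat\sigma_b)\,\phi(x)\,dx+o(1).\]
Since $\sum_k(M-k)/k\sim M\log M$ and $NM\sim n$, Assumptions \ref{A1} and \ref{A3} yield $\Lambda_n/\log M\to\mathsf D$.

The same computation applies to $\bar V_b^q$, with $\chi^2$ in place of $\chi$ and $|j-i|^{-1}$ in place of the sign. Writing $\omega^{(2)}_{b,k}$ for the corresponding function, we obtain
\[\sum_b\bar V_b^q=\frac2n\sum_b\sum_{k=1}^{M-1}\frac{M-k}k\,\omega^{(2)}_{b,k}(1)+O_\P(1).\]
As $\int(z-x)_+\phi(x)\,dx=\psi(z)$, we have $\omega^{(2)}_{b,k}(1)=\eta_A\eta_B\sigma_{s_b}^2\int\chi^2(\sigma_{s_b}x/\hat\sigma_b)\psi(x)\,dx+o(1)$. Hence $\sum_b\bar V_b^q/\log M\to\mathsf V$. By \eqref{off},
\begin{equation}\label{V2}
\sum_b\E[(V_b^q)^2]\lesssim1+\sum_kk^{-3}\lesssim1,
\end{equation}
so \eqref{mod3} gives $V_n(m)/\log M\to\mathsf V$.

\emph{Step 3: The fluctuations do not depend on the shift.}
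The kernel $\chi$ is Lipschitz with compact support. Hence $|\xi_p^q-\xi_p^0|\lesssim\1_p/k_p^2$, unless $j$ is within distance $|q|$ of an end of the block. Among these exceptional pairs, each value of $k_p$ occurs $O(1)$ times per block. With \eqref{off} for the mixed terms,
\[\sum_b\E[(S_b^q-S_b^0)^2]\lesssim1+\sum_kk^{-3}+\frac1M\sum_{k\le2M}k^{-1}\lesssim1.\]
Put $\zeta_b=S_b^0-\bar S_b^0$ and $Z_n=\sum_b\zeta_b$. Then \eqref{mod3} gives $\sum_b(S_b^q-\bar S_b^q)=Z_n+O_\P(1)$. Together with \eqref{mean}, this is the asserted expansion.

\emph{Step 4: Central limit theorem.}
The variable $\zeta_b$ is $\mathcal H_{b+2}$-measurable, with $\E[\zeta_b|\mathcal H_{b+1}]=0$ and $\E[V_b^0|\mathcal H_{b+1}]=\bar V_b^0$. By \eqref{off}, $\zeta_b^2=V_b^0+R_b$ with $\sum_b\E|R_b|\lesssim1$. The conditional variances therefore sum to $(\mathsf V+o_\P(1))\log M$. The Lindeberg condition follows from \eqref{V2} and the inequality
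\[\zeta_b^2\,\1\{\zeta_b^2>y\}\le4(V_b^0)^2/y+2|R_b|.\]
The $\sigma$-field $\F^X$ is contained in every $\mathcal H_b$, and $\mathsf V$ is $\F^X$-measurable. Along subsequences, we can thus apply the martingale central limit theorem \citep[Corollary 3.1]{HH} conditionally on $\F^X$. This gives the stable convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Proposition \ref{pilot}, $\tilde m-m_0$ lies in a fixed finite set with probability arbitrarily close to one. Lemma \ref{L1} therefore applies at $\tilde m$ and $\tilde m+1$. This is Le Cam's discretization argument for one-step estimators. We obtain $D_n=\Lambda_n+O_\P(1)$ and
\[n(\hat\theta_n-\theta)=-Z_n/\Lambda_n+O_\P(1/\log M).\]
Both claims follow, since $\log M\sim\beta\log n$.
\end{proof}

\subsection{Splitting the noise}
From now on we work in the setting of Theorem \ref{T2}, with $\theta\in\Theta_n=[1/(4n),3/(4n)]$. Number the $2n$ quotes by $k$. Let $\tau_k$ be the time at which quote $k$ samples $X$, and write $\sigma_k=\sigma_{\tau_k}$. These times are at least $1/(4n)$ apart. Put
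\[L=\log n,\qquad h=n^{-2/3},\qquad w=n^{-1/3}L^{2/3},\qquad\ell=n^{-2/3}L^{-2/3}.\]
We will often use that $nw\ell=1$ and $L/w=\ell^{-1/2}$.

The idea is to tell the statistician which quotes are within about $w$ of the price. All other quotes then have a Gaussian noise component, and their effect can be controlled through covariance matrices.

\begin{lem}\label{L2}
Let $\epsilon$ be exponential with rate $\eta$. For large $n$, there are a variable $\tilde\epsilon$, whose law is within $n^{-4}$ of that of $\epsilon$ in total variation, and a label $T\in\{0,1,\dots\}$ with the following properties.
\begin{enumerate}
\item[(i)] $\pi:=\P(T=0)\sim\eta w$. Given $T=0$, $\tilde\epsilon$ has a smooth decreasing density $\tilde f$ on $[0,\infty)$, with
\[\pi\tilde f(0)=\eta,\qquad\tilde f(w/2)/\tilde f(0)\to1,\qquad\int_0^\infty(\tilde f')^2/\tilde f\lesssim L/w^2.\]
\item[(ii)] Given $T=j\ge1$, $\tilde\epsilon$ is the sum of an $\mathcal N(0,1/p(j))$ variable and an independent variable. Here $p(j)\le9L/w^2$ and $\E[p(T)\1\{T\ge1\}]\lesssim L/w$.
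\end{enumerate}
\end{lem}
\begin{proof}
Let $c_j=2^{j-1}w$, and let $j^*$ be the largest $j$ with $c_j\le1$. Take independent variables $\xi_j$ with law $\mathcal N(c_j,c_j^2/(9L))$, conditioned to be positive. Let $T$ be the largest $j\le j^*$ with $\xi_1+\dots+\xi_j\le\epsilon$.

The exponential density factorizes. Hence, given $T=j\ge1$, the variables $\xi_1,\dots,\xi_j$ and $\epsilon-\xi_1-\dots-\xi_j$ are independent, and the density of $\xi_j$ is tilted by $e^{-\eta x}$. So $\xi_j$ has law $\mathcal N(c_j-\eta c_j^2/(9L),c_j^2/(9L))$, conditioned to be positive. Define $\tilde\epsilon$ by dropping this last conditioning, which costs at most $\Phi(-3\sqrt L+o(1))\le n^{-4}$.

Thus $p(j)=9L/c_j^2$. For $j<j^*$ we have $\P(T=j)\le\P(\epsilon<\xi_{j+1})\lesssim c_j$, and also $\P(T=j^*)\le2c_{j^*}$. This proves (ii).

On $T=0$, let $\tilde\epsilon=\epsilon$, so that $\pi\tilde f(x)=\eta e^{-\eta x}\P(\xi_1>x)$. All claims in (i) follow from this formula. For the last one, the integral is $\lesssim1+\sqrt L\,w^{-2}\int\phi^2/(1-\Phi)$.
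\end{proof}

We replace every noise variable by its version $\tilde\epsilon$, which changes the law of the data by at most $2n^{-3}$, and we reveal all labels. Call a quote \emph{near} if its label is zero. For the other quotes, write $p_k$ for $p(T_k)$, and put $p_k=0$ at near quotes.

Given the labels, the vector of quotes is $Y=Z+E$, with independent summands. The vector $E$ has independent coordinates, and at a near quote it is the signed noise. The vector $Z$ has law $\mathcal N(0,\Sigma+\Sigma^\epsilon)$. Here $\Sigma_{kl}=\int_{-1}^{\tau_k\wedge\tau_l}\sigma_s^2\,ds$, and $\Sigma^\epsilon$ is diagonal, with entries $0$ at near quotes and $1/p_k$ elsewhere.

For a near quote $k$, let $d_k$ be the minimum of $\ell$ and the time distance to the closest other near quote. An \emph{isolated pair} consists of a near ask and a near bid at time distance at most $\ell/L^2$, with no further near quote within $\ell/L$ of either. Let $\mathcal E$ be the event that
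\[\sum_{l:|\tau_l-\tau_k|<\ell}p_l\le5/\ell\qquad\text{for all }k.\]
The variables $L\ell p_l$ are independent and lie in $[0,9]$. Their means have a bounded sum over each window, by Lemma \ref{L2}. An exponential Markov inequality gives $\P(\mathcal E^c)\lesssim n^{-4}$.

\begin{lem}\label{L3}
On $\mathcal E$, the matrix $\Sigma+\Sigma^\epsilon$ dominates each of the following covariance matrices.
\begin{enumerate}
\item[(i)] The diagonal matrix with entries $cd_k$ at near quotes and zero elsewhere.
\item[(ii)] The covariance of a vector that vanishes outside the isolated pairs, is independent across them, and equals $(G+\Delta/2,G-\Delta/2)$ on a pair $(i,j)$. Here $G$ and $\Delta$ are independent centered normal variables with variances
\[V=c\ell/L,\qquad v=(1-o(1))\,\sigma_j^2\,|\tau_i-\tau_j|,\]
where the $o(1)$ is uniform.
\end{enumerate}
\end{lem}
\begin{proof}
For an absolutely continuous function $F$ with $F(-1)=0$, put
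\[e(F)=\int F'(s)^2\sigma_s^{-2}\,ds+\sum_lp_lF(\tau_l)^2.\]
For $y\in\R^{2n}$, the Cauchy--Schwarz inequality gives
\[\sum_{k\text{ near}}y_kF(\tau_k)=\int F'(s)\sum_ky_k\1\{s<\tau_k\}\,ds-\sum_{l\text{ not near}}y_lF(\tau_l)\le\sqrt{e(F)\;y^\top(\Sigma+\Sigma^\epsilon)y}.\]
Let $\Sigma'$ be one of the two matrices, and let $x=\Sigma'y$. It suffices to find $F$ with $F(\tau_k)=x_k$ at all near quotes and $e(F)\le y^\top\Sigma'y$. The right-hand side equals $x^\top(\Sigma')^{-1}x$, with the inverse taken on the coordinates that carry $\Sigma'$.

For (i), put a tent of height $x_k$ and half-width $d_k/2$ at each near quote. The tents do not overlap. On $\mathcal E$ we get $e(F)\lesssim\sum_kx_k^2/d_k$, which suffices for small $c$.

For (ii), interpolate linearly within each pair, and return linearly to zero over a distance $\ell/(2L)$ on both sides. The supports do not overlap and contain no other near quote. A pair contributes at most
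\[(1+o(1))\frac{(x_i-x_j)^2}{\sigma_j^2|\tau_i-\tau_j|}+C(x_i^2+x_j^2)\frac L\ell\ \le\ \frac{(x_i-x_j)^2}{v}+\frac{(x_i+x_j)^2}{4V}.\]
The inequality holds for suitable $v$ and $V$ of the stated form, because $|\tau_i-\tau_j|L/\ell\le1/L$.
\end{proof}

\subsection{Information in one quote and in one pair}
Let $P$ be a density, $f$ an integrable function that vanishes where $P$ does, and $Q$ a probability measure. The Cauchy--Schwarz inequality gives
\begin{equation}\label{conv}
\int\frac{(f*Q)^2}{P*Q}\le\int\frac{f^2}{P}.
\end{equation}
This is the principle behind the convolution inequalities for Fisher information of \citet{Stam}.

\begin{lem}\label{L4}
\begin{enumerate}
\item[(i)] For $v\le\ell$, the Fisher information for location of $\tilde f*\phi_v$ is $\lesssim1/(w\sqrt v)$.
\item[(ii)] Let $G,\Delta$ be as in Lemma \ref{L3}(ii). Let $\epsilon,\epsilon'$ be independent of them and of each other, with densities $\tilde f_A,\tilde f_B$. The density $\mathsf q(a,b)$ of $(G+\Delta/2+\epsilon,\,G-\Delta/2-\epsilon')$ satisfies, uniformly over isolated pairs,
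\[\int\frac{(\partial_a\partial_b\mathsf q)^2}{\mathsf q}\le(\kappa+o(1))\,\frac{\tilde f_A(0)\tilde f_B(0)}{v}.\]
\item[(iii)] If $-\epsilon'$ is replaced by $+\epsilon'$, this integral is $\lesssim L^{-1/2}/(w^2v)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The distributional derivative of $\tilde f$ is $D\tilde f=\tilde f(0)\delta_0+\tilde f'$. Restricting the convolution to $[0,\sqrt v]$ gives
\[(\tilde f*\phi_v)(x)\gtrsim\tilde f(0)\sqrt v\,\phi_v(x)\,e^{-|x|/\sqrt v}.\]
So the point mass contributes $\lesssim\tilde f(0)/\sqrt v$. By \eqref{conv}, the term $\tilde f'$ contributes $\lesssim L/w^2=1/(w\sqrt\ell)$.

(ii) Write $f_0=\tilde f_A(0)\tilde f_B(0)$, which is of order $w^{-2}$. Then
\[D\tilde f_A\otimes D\tilde f_B=f_0\,\delta_{(0,0)}+D\tilde f_A\otimes\tilde f_B'+\tilde f_A'\otimes D\tilde f_B-\tilde f_A'\otimes\tilde f_B'.\]
This splits $\partial_a\partial_b\mathsf q$ into four terms, which we bound in $L^2(1/\mathsf q)$. The covariance of the Gaussian part dominates $v/2$ times the identity. By \eqref{conv} and (i), each of the last three terms therefore has squared norm
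\[\lesssim\frac1{w\sqrt v}\cdot\frac L{w^2}=\frac1{w^2\sqrt{v\ell}}\lesssim\frac1{Lw^2v}.\]
In the coordinates $z=a-b$ and $y=(a+b)/2$, the first term is $f_0\phi_v(z)\phi_V(y)$ up to sign, and
\[\mathsf q=\iint\phi_v(z-x-x')\,\phi_V\Big(y-\frac{x-x'}2\Big)\tilde f_A(x)\tilde f_B(x')\,dx\,dx'.\]
Fix $R\ge1$ and restrict the integral to $x+x'\le R\sqrt v$. There, $\tilde f_A(x)\tilde f_B(x')\ge(1-o(1))f_0$. Symmetrize in $x$ and $x'$, using
\[\tfrac12\big(\phi_V(y-s)+\phi_V(y+s)\big)\ge\phi_V(y)\,e^{-s^2/(2V)}\qquad\text{and}\qquad v/V\lesssim1/L.\]
This gives
\[\mathsf q\ge(1-o(1))\,f_0\,\phi_V(y)\sqrt v\,\psi_R(z/\sqrt v),\qquad\psi_R(x)=\int_0^Rs\,\phi(x-s)\,ds.\]
The first term thus has squared norm at most $(1+o(1))f_0v^{-1}\int\phi^2/\psi_R$. As $R\to\infty$, we have $\psi_R\uparrow\psi$, and $\psi_1(x)\gtrsim\phi(x)e^{-|x|}$. Dominated convergence gives $\int\phi^2/\psi_R\to\kappa$, which proves (ii).

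(iii) Only the bound for the first term changes. The Gaussian factors are now $\phi_v(z-(x-x'))$ and $\phi_V(y-(x+x')/2)$. Restrict to $|x-x'|\le\sqrt v$ and $\sqrt V\le(x+x')/2\le2\sqrt V$, and symmetrize as before. We get
\[\mathsf q\gtrsim f_0\sqrt{vV}\,\phi_v(z)\,\phi_V(y)\,e^{-2|y|/\sqrt V}.\]
The squared norm is therefore $\lesssim f_0/\sqrt{vV}\lesssim L^{-1/2}/(w^2v)$.
\end{proof}

\subsection{The Fisher information for the delay}
\begin{prop}\label{fisher}
Uniformly in $\theta\in\Theta_n$, the Fisher information of the quotes and labels is at most $(\mathcal I+o(1))\,n^2L$. In the model of Proposition \ref{P2}(ii) it is $O(n^2L^{2/3})$.
\end{prop}
\begin{proof}
The law of the labels does not depend on $\theta$. We may therefore bound the information given the labels and then average. Let $\mathsf p$ be the conditional density of $Y$.

The spacing of the times $\tau_k$ implies that $\Sigma$ dominates $c/n$ times the identity. The entries of $\partial_\theta\Sigma$ are bounded. By \eqref{conv}, the conditional information is at most that of the Gaussian vector $(X_{\tau_k})$, which is $O(n^4)$. Hence $\mathcal E^c$ contributes $O(1)$. In what follows, all expectations over the labels are restricted to $\mathcal E$.

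\emph{Step 1: Decomposition of the score.}
Only the Gaussian covariance depends on $\theta$, so
\[\partial_\theta\mathsf p=\frac12\sum_{k,l}(\partial_\theta\Sigma_{kl})\,\partial_k\partial_l\mathsf p=-\sum_{j\text{ bid}}\sigma_j^2\,\partial_j\Big(\frac12\partial_j+\sum_{l:\tau_l>\tau_j}\partial_l\Big)\mathsf p.\]
Write the unit step function, with value $1/2$ at zero, as $H+H^*$. Here $H^*(t)=\frac12\operatorname{sgn}(t)(1-|t|/h)_+$, and $H$ rises linearly from $0$ to $1$ on $[-h,h]$. Then $\partial_\theta\mathsf p=-(\D_1+\D_2+\D_3)\mathsf p$, where
\[\D_1=\sum_{j\text{ bid}}\sigma_j^2\,\partial_j\sum_lH(\tau_l-\tau_j)\,\partial_l,\qquad\D_2+\D_3=\sum_{\{k,l\},\,k\ne l}c_{kl}\,\partial_k\partial_l.\]
The operator $\D_3$ collects the isolated pairs. For an ask $i$ and a bid $j$, the coefficient is $c_{ij}=\sigma_j^2H^*(\tau_i-\tau_j)$. For two bids it is $c_{jl}=(\sigma_j^2-\sigma_l^2)H^*(\tau_l-\tau_j)$, so that $c_{jl}^2\lesssim h$. For two asks it is zero.

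Put $\|\D\|^2=\int(\D\mathsf p)^2/\mathsf p$. Suppose a variable $U$ satisfies $\E[\D\varphi(Y)]=\E[\varphi(Y)U]$ for all test functions $\varphi$, given the labels. Then $(\D\mathsf p/\mathsf p)(Y)=\E[U|Y]$, and hence $\|\D\|^2\le\E[U^2]$. We may use a different representation of $Y$ for each operator.

\emph{Step 2: The operators $\D_1$ and $\D_2$ are negligible.}
We have $\Sigma+\Sigma^\epsilon=\frac12\Sigma+\frac12(\Sigma+\Sigma^\epsilon)+\frac12\Sigma^\epsilon$. By Lemma \ref{L3}(i), we can thus write $Y=X'+Y'+Y''$ in law, with independent summands, where
\[X'_k=2^{-1/2}\int_{-1}^{\tau_k}\sigma_s\,dW'_s\]
for a Brownian motion $W'$, and $Y'$ has independent coordinates. At a near quote, $Y_k'$ is $E_k$ plus an $\mathcal N(0,cd_k)$ variable. At the other quotes, it is $\mathcal N(0,1/(2p_k))$.

Let $\varrho_k$ be minus the logarithmic derivative of the density of $Y_k'$, evaluated at $Y_k'$. These variables are independent and centered. By Lemma \ref{L4}(i), their variances satisfy
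\[\iota_k\lesssim\frac1{w\sqrt{d_k}}\quad\text{at near quotes},\qquad\iota_k=2p_k\quad\text{elsewhere}.\]
Integration by parts in $Y'$ and $W'$ shows that, for $\D_1$ and $\D_2$ respectively, we can take
\[U_1=\sqrt2\sum_{j\text{ bid}}\sigma_j^2\,\varrho_j\int H'(s-\tau_j)\,\sigma_s^{-1}\,dW_s',\qquad U_2=\sum_{\{k,l\}\text{ not isolated}}c_{kl}\,\varrho_k\varrho_l.\]
The terms in each sum are orthogonal. Therefore
\begin{equation}\label{D12}
\|\D_1\|^2\lesssim\frac1h\sum_k\iota_k,\qquad\|\D_2\|^2\le\sum_{\{k,l\}\text{ not isolated}}c_{kl}^2\,\iota_k\iota_l.
\end{equation}

We now average over the labels. We have
\[d_k^{-1/2}\le Q_k:=\ell^{-1/2}+\sum_{m\ne k}\frac{\1\{m\text{ near},\ |\tau_m-\tau_k|<\ell\}}{|\tau_m-\tau_k|^{1/2}},\qquad\E[Q_k]\lesssim\ell^{-1/2}+nw\sqrt\ell\lesssim\ell^{-1/2}.\]
The variable $Q_k$ is independent of the label of $k$. With Lemma \ref{L2} it follows that $\E[\iota_k]\lesssim\ell^{-1/2}$. Hence $\E\|\D_1\|^2\lesssim nh^{-1}\ell^{-1/2}=n^2L^{1/3}$.

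Next fix two quotes $k,l$ at time distance $t<h$. Let $Q_k',Q_l'$ be $Q_k,Q_l$ without the terms $m\in\{k,l\}$. In the product $Q_k'Q_l'$, terms with different indices $m$ are independent. A common index $m$ is at distance at least $t/2$ from $k$ or from $l$. Thus
\[\E[Q_k'Q_l']\lesssim\ell^{-1}+t^{-1/2}nw\sqrt\ell=\ell^{-1}+(t\ell)^{-1/2}.\]
If both quotes are near, which has probability $O(w^2)$, then
\[\iota_k\iota_l\lesssim w^{-2}(Q_k'+t^{-1/2})(Q_l'+t^{-1/2}).\]
The cases in which at most one is near contribute $O(\ell^{-1})$ to $\E[\iota_k\iota_l]$. Consequently,
\[\E\big[\iota_k\iota_l\1\{\text{not isolated}\}\big]\lesssim\ell^{-1}+(t\ell)^{-1/2}+t^{-1}\,\P(\text{not isolated}\,|\,k,l\text{ near}).\]
For an ask and a bid with $t\le\ell/L^2$, the last probability is $\lesssim nw\ell/L=1/L$. Summing over ask-bid pairs gives
\[\lesssim n^2\Big(\frac h\ell+\sqrt{\frac h\ell}+\log\frac{hL^2}{\ell}+1\Big)\lesssim n^2L^{2/3}.\]
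Pairs of bids contribute $O(hn^2L)$. By \eqref{D12}, $\E\|\D_2\|^2\lesssim n^2L^{2/3}$.

\emph{Step 3: Isolated pairs.}
By Lemma \ref{L3}(ii), $Y$ has an independent summand that consists of independent vectors on the isolated pairs, with the densities $\mathsf q$ of Lemma \ref{L4}(ii). For $\D_3$ we take $U=\sum c_{ij}\,\partial_a\partial_b\mathsf q/\mathsf q$, evaluated at these vectors. Its terms are independent and centered.

We have $c_{ij}^2\le\sigma_j^4/4$. A given pair is isolated with probability at most $\pi_A\pi_B$, and $\pi_A\pi_B\tilde f_A(0)\tilde f_B(0)=\eta_A\eta_B$. Hence
\[\E\|\D_3\|^2\le(\kappa+o(1))\,\frac{\eta_A\eta_B}4\sum_{j\text{ bid}}\sigma_j^2\sum_{i\text{ ask}:\ |\tau_i-\tau_j|\le\ell}\frac1{|\tau_i-\tau_j|}.\]
The inner sum is at most $2n(\log(n\ell)+C)=(\frac23+o(1))\,nL$. So $\E\|\D_3\|^2\le(\mathcal I+o(1))\,n^2L$, and the triangle inequality proves the first claim.

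For two ask series, Steps 1 and 2 are unchanged, with the delayed asks in the role of the bids. Lemma \ref{L4}(iii) then gives $\E\|\D_3\|^2\lesssim n^2L^{1/2}$, which proves the second claim.
\end{proof}

\subsection{Proofs of the minimax bounds}
\begin{proof}[Proof of Theorem \ref{T2}]
Theorem \ref{T1} holds along every sequence of delays. Applied with $\beta=1/3$, $\hat\sigma_b=\sigma_{s_b}$ and $\chi=\chi_R$, it gives $\limsup_nR_n(x)\le\kappa/(\kappa(\chi_R)\mathcal I)$. Letting $R\to\infty$ proves the upper bound.

For the lower bound we use the argument of the van Trees inequality \citep{GL} with a bounded loss. Because the loss is bounded, the modification of the noise in Lemma \ref{L2} changes every risk by $o(1)$. Give $\theta$ a squared cosine prior on $\Theta_n$, which vanishes at the endpoints and has Fisher information $O(n^2)$. Let $\mathsf m$ be the joint density of $\theta$, the quotes and the labels. By Proposition \ref{fisher},
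\[\E[(\partial_\theta\log\mathsf m)^2]\le(\mathcal I+o(1))\,n^2L.\]
For any estimator, let $U=n\sqrt L(\hat\theta-\theta)$, and let $U_x$ be $U$ clipped to $[-x,x]$. Integration by parts in $\theta$ gives
\[\E[U_x\,\partial_\theta\log\mathsf m]=n\sqrt L\;\P(|U|<x).\]
Write $\mathsf R=\E[U_x^2]$ for the Bayes risk. The Markov and Cauchy--Schwarz inequalities yield
\begin{equation}\label{vt}
(1-\mathsf R/x^2)^2\le\P(|U|<x)^2\le\mathsf R\,(\mathcal I+o(1)),
\end{equation}
uniformly over estimators. For $x^2>1/\mathcal I$, it follows that
\[\liminf_{n\to\infty}R_n(x)\ge\mathcal I^{-1}\big(1-1/(\mathcal Ix^2)\big)^2.\]
Letting $x\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
(i) Each jump time coincides with some bid time $j/n-\theta$ for at most one $\theta\in\Theta_n$. So there is a subinterval of $\Theta_n$, of length at least $c/n$, on which the contribution of the step function to the quotes does not depend on $\theta$. Subtract this contribution and place the prior on the subinterval. Its information is still $O(n^2)$, so the previous proof applies.

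(ii) Repeat the argument with $U=nL^{1/3}(\hat\theta-\theta)$ and $x=1$, using the second part of Proposition \ref{fisher}. In place of \eqref{vt} we obtain $(1-\mathsf R)^2\le C\mathsf R$, so $\mathsf R$ is bounded away from zero.
\end{proof}

\end{document}
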